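\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bB}{\mathbf{B}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\gap}{Gap}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{An adaptive mirror framework for the query complexity of polynomial variational inequalities and quantum games}
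\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relative Lipschitzness yields $O(1/T)$ rates for variational inequalities (VI) in geometries that have no good strongly convex function, provided that someone supplies a mirror function fitted to the operator. In this work, we show that such a function can be built from the operator values alone. The resulting mirror extragradient method solves Lipschitz affine monotone VIs on bounded sets with $O(1/\varepsilon)$ evaluations, where the constant depends on the norm only through its martingale transform (UMD) constant. The bound is dimension-free in $\ell_p$ and Schatten $p$-norms for $1<p<\infty$, and it loses a squared logarithm of the dimension for $p=1,\infty$. Up to further logarithms, it extends to polynomial operators of fixed degree. We then prove a polylogarithmic martingale transform inequality for the diamond norm and its versions with a fixed number of rounds. It follows that a $k$-round zero-sum quantum game with an unknown referee and total message dimension $N$ can be solved with $(k+\log N)^{O(k)}/\varepsilon$ gradient evaluations. In high dimension, no deterministic method improves the order $1/\varepsilon$. All bounds count evaluations: we do not claim that the mirror steps can be computed efficiently.
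\end{abstract}

\section{Introduction}

Monotone variational inequalities (VI) provide a common language for convex minimization, saddle-point problems and zero-sum games. Korpelevich's extragradient (EG) method \cite{Kor}, Nemirovski's mirror prox \cite{Nem} and Nesterov's dual extrapolation \cite{Nes} solve Lipschitz instances with $O(1/\varepsilon)$ evaluations of the operator. The constant contains the range of a strongly convex function on the feasible set. This range is polynomial in the dimension for $\ell_p$ balls with $p>2$, for spectral norm balls, and for the strategy sets of sequential games \cite{FKF}. In $\ell_p$, a uniformly convex function removes the dimension, but the bound becomes $O(\varepsilon^{-p/2})$; see e.g.\ \cite{VB}.

Sherman \cite{She} overcame this obstacle for box-simplex games with an area-convex function that couples the two players. Cohen, Sidford and Tian \cite{CST} related his condition to their notion of relative Lipschitzness, and Jambulapati and Tian \cite{JT} extended the approach to box-spectraplex games. Zhang and Dai \cite{ZD} gave a general mirror EG framework under relative Lipschitzness, with nondifferentiable mirror functions and two different step sizes. In these results the mirror function is an input, and a good one has to be fitted to the operator. Sherman's function, for example, is written in terms of the absolute values of the matrix entries. Coordinatewise adaptive methods \cite{EN} learn a diagonal quadratic instead. The methods of \cite{KOS} learn part of the matrix and obtain faster rates on simplices and Euclidean balls, where good fixed mirror functions exist.

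Quantum games \cite{GW} are a demanding test. For a single message from each player, $O(\log N/\varepsilon)$ iterations suffice in dimension $N$ \cite{VVMPJ}. Gutoski and Wu \cite{GWu} obtain a bound polynomial in $\log N$ and $1/\varepsilon$ when the referee is given explicitly and finishes with one player before turning to the other. We know of no published bound of order $\mathrm{polylog}(N)/\varepsilon$ for general quantum games with a fixed number of rounds.

This leads us to ask whether the benefit of relative Lipschitzness is available when nothing is known about the operator beyond the values that are queried. To address this question, we run the mirror EG method of \cite{ZD} with a mirror function that is rebuilt, at each iteration, from all operators that agree with the answers so far. We obtain three results.
\begin{enumerate}
\item For a monotone polynomial operator of degree $s$, with coefficients of norm at most $L$, on a convex subset of a unit ball, $2T$ evaluations give an error $O_s(L\sigma^{s+1}(\log 2T)^{s-1}/T)$. Here $\sigma$ is a martingale transform constant of the set (Theorem \ref{th:poly}). In particular, affine problems in $\ell_p$ and Schatten $p$-norms have a dimension-free $O(1/T)$ rate for each $1<p<\infty$.
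\item For the norm of $k$-round quantum strategies, the transform constant of bounded martingales of length $n$ is at most $(k+\log (2nN))^{O(k)}$ (Theorem \ref{th:umd}). The case $k=1$ is the diamond norm.
\item Zero-sum $k$-round quantum games with payoffs in $[-1,1]$ can be solved with $(k+\log N)^{O(k)}/\varepsilon$ gradient evaluations, given only the message dimensions (Theorem \ref{th:game}).
\end{enumerate}
We also show that the order $1/\varepsilon$ is optimal for deterministic methods in high dimension, both for games and on $\ell_p$ balls with $p\geqslant2$. A single mirror function that serves all one-round games must lose a factor of order $N$. Our results concern oracle complexity in exact arithmetic. Each mirror step is an optimization problem with exponentially many variables.

Several ingredients have a history. Regularizers are defined through martingales in \cite{SST}, algorithms are derived from finite-horizon value functions in \cite{RSS}, and the UMD property is linked to adaptive online learning in \cite{FRS}. Our three-point inequality is a form of area convexity \cite{She}. The diamond norm is an endpoint of the vector-valued Schatten norms. Musat \cite{Mus} proved their UMD property for a range of exponents that stays away from this endpoint, and our proof uses a different method.

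The paper proceeds as follows. Section 2 collects tools. Section 3 formulates the problems and assumptions. Section 4 presents the method and compares it with fixed mirror functions. Section 5 contains the convergence analysis and the lower bound, and Section 6 lists open questions.

\section{Preliminaries}

\subsection{Notation}
Let $\cE$ be a finite dimensional real normed space with dual $\cE^*$, and let $\cU$ be a nonempty compact convex subset of its unit ball. A product of spaces carries the maximum of the norms. All probability spaces are finite, and all Hilbert spaces are finite dimensional. For Hermitian matrices, $\pm A\preceq B$ means that $B-A$ and $B+A$ are positive semidefinite. We write $\tr_H$ for the partial trace over $H$.

\subsection{Martingale tools}

\begin{definition}
For $n\geqslant1$ and $q\geqslant2$, let $\sigma_{n,q}(\cU)$ be the least $\sigma\geqslant1$ such that
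\[
\EE\Big\|\sum_{j=1}^n r_j(x_j-x_{j-1})\Big\|^q\leqslant\sigma^q
\]
for all martingales $x_0,\dots,x_n$ with values in $\cU$ and all fixed signs $r_j=\pm1$.
\end{definition}

This constant is nondecreasing in $n$, and $\sigma_{n,q}(\cU_1\times\cU_2)\leqslant\sigma_{n,q}(\cU_1)+\sigma_{n,q}(\cU_2)$. It is at most twice the UMD$_q$ constant of $\cE$. The next lemma therefore follows from the known UMD constants of $\ell_p$ \cite{Bur} and of the Schatten classes \cite{Ran}, together with the comparison of different exponents $q$ in \cite[Chapter 4]{HNVW}. For $p=\infty$ or $p=1$, one compares the norm with that of exponent $2+\ln d$ or its conjugate.

\begin{lemma}\label{lem:known}
Let $\cE$ be $\ell_p^d$, or the $d\times d$ matrices with the Schatten $p$-norm. There is a constant $C_q$ depending only on $q$ such that $\sigma_{n,q}(\cU)\leqslant C_q\kappa$, where $\kappa=\max\{p,p/(p-1)\}$ for $1<p<\infty$ and $\kappa=\ln(3d)$ for $p=1,\infty$.
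\end{lemma}

For a finite family $v=(v_c)$ in $\cE$, put $[v]:=(\EE\|\sum_c r_cv_c\|^2)^{1/2}$, with independent uniform signs $r_c$. This quantity satisfies the triangle inequality. It does not change when members change sign, and it does not increase when members are replaced by zero. The following use of random signs is common in multilinear harmonic analysis; cf.\ \cite{DLMV}.

\begin{lemma}\label{lem:signs}
Let $B$ be an $(i+1)$-linear form on $\cE$ of norm at most $L$. For any families $v^1,\dots,v^{i-1},a,b$ and any index maps $c_1,\dots,c_{i-1}$,
\[
\Big|\sum_jB\big(v^1_{c_1(j)},\dots,v^{i-1}_{c_{i-1}(j)},a_j,b_j\big)\Big|\leqslant L\,[v^1]\cdots[v^{i-1}]\,[a]\,[b].
\]
\end{lemma}
\begin{proof}
With independent families of signs $r,r^1,\dots,r^{i-1}$, the sum equals
\[
\EE\, B\Big(\sum_cr^1_cv^1_c,\ \dots,\ \sum_cr^{i-1}_cv^{i-1}_c,\ \sum_jr_jr^1_{c_1(j)}\cdots r^{i-1}_{c_{i-1}(j)}a_j,\ \sum_jr_jb_j\Big).
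\]
Bound $B$ by $L$ times the product of the norms of its arguments. Given $r^1,\dots,r^{i-1}$, the product of the last two norms has expectation at most $[a][b]$. The other norms are independent.
\end{proof}

\subsection{Matrix and polynomial tools}

\begin{lemma}\label{lem:concave}
For fixed vectors $\xi,\eta$ of a Hilbert space, the function
\[
\phi(Z;\xi,\eta):=\tfrac1\pi\langle\xi,(\ln Z)\xi\rangle+2\re\langle\xi,Z^{1/2}\eta\rangle-\tfrac1\pi\langle\eta,(Z\ln Z)\eta\rangle
\]
is concave on the positive definite operators $Z$.
\end{lemma}
\begin{proof}
Let $R_s=(Z+sI)^{-1}$. We use the representations
\[
\ln Z=\int_0^\infty\Big(\frac{I}{1+s}-R_s\Big)ds,\qquad
Z\ln Z=\int_0^\infty\Big(\frac{Z}{1+s}-I+sR_s\Big)ds,
\]
and $Z^{1/2}=\frac1\pi\int_0^\infty s^{-1/2}(I-sR_s)\,ds$. The second derivative of $R_s$ in a Hermitian direction $H$ is $2R_sHR_sHR_s\succeq0$. Hence the second derivative of $\phi$ is
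\[
-\frac2\pi\int_0^\infty\big\langle\xi+\sqrt s\,\eta,\ R_sHR_sHR_s(\xi+\sqrt s\,\eta)\big\rangle\,ds\leqslant0.\qedhere
\]
\end{proof}

Markov's inequality \cite{BE} states that $\max_{[0,1]}|P'|\leqslant2M^2\max_{[0,1]}|P|$ for every real polynomial $P$ of degree at most $M$. Applying it $\ell$ times gives the following fact.

\begin{lemma}\label{lem:markov}
The coefficient of $t^\ell$ in such a polynomial has modulus at most $\frac{(2M^2)^\ell}{\ell!}\max_{[0,1]}|P|$.
\end{lemma}

\section{The problem formulation and assumptions}

\subsection{The problem formulation}
Given $F:\cU\to\cE^*$, we look for $\tilde u\in\cU$ with
\[
\gap(\tilde u):=\max_{u\in\cU}\langle F(u),\tilde u-u\rangle\leqslant\varepsilon.
\]
A method knows $\cU$ and a class $\cF$ containing $F$. Its cost is the number of points of $\cU$ at which it evaluates $F$. The operator is monotone if $\langle F(u)-F(v),u-v\rangle\geqslant0$ on $\cU$. For a game $\min_x\max_yf(x,y)$ with $f$ affine in each variable, the operator $F=(\nabla_xf,-\nabla_yf)$ is monotone, and $\gap(\tilde x,\tilde y)=\max_yf(\tilde x,y)-\min_xf(x,\tilde y)$.

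Our main example is a quantum game, in the representation of \cite{GW,CDP}. Let $m=2k$. A player receives messages in complex Hilbert spaces $H_1,H_3,\dots,H_{m-1}$ and answers in $H_2,H_4,\dots,H_m$. Write $d_j=\dim H_j$; the total message dimension is $N=d_1\cdots d_m$. Let $\cM_j$ be the space of matrices on $H_1\otimes\dots\otimes H_j$, with inner product $\tr(\xi^*\eta)$, and put $H_0=\cM_0=\CC$. For scalars $Z_{-1},Z_0$ and matrices $Z_j\in\cM_j$, consider the conditions
\begin{equation}\label{comb}
Z_j\succeq0,\qquad \tr_{H_j}Z_j=Z_{j-2}\otimes I_{H_{j-1}},\qquad 1\leqslant j\leqslant m.
\end{equation}
If they hold for all even $j$ with $Z_0=1$, then $Z_m$ is a \emph{strategy}. If they hold for all odd $j$ with $Z_{-1}=1$, then $Z_{m-1}\otimes I$ is a \emph{co-strategy}. The matrices $Z_j^\circ=I/(d_jd_{j-2}\cdots)\succeq I/N$, with $Z^\circ_{-1}=Z_0^\circ=1$, satisfy all these conditions. On Hermitian matrices in $\cM_m$ we use the \emph{strategy norm} \cite{Gut}
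\[
\|X\|:=\min\{\mu\geqslant0:\ \pm X\preceq\mu Z\text{ for some strategy }Z\}.
\]
Strategies lie in its unit ball. For $k=1$ they are the Choi matrices of channels, and the norm is the diamond norm.

\begin{definition}
A $k$-round game has two players, each with their own message spaces, and a payoff $f(X,Y)=\tr(\Pi(X\otimes Y))$ on pairs of strategies. We require that $\pm\Pi\preceq R$ for some $R$ satisfying $\tr(R(X\otimes Y))=1$ for all pairs of strategies.
\end{definition}

Every quantum referee with payoffs $g_a\in[-1,1]$ defines such a game. Indeed, outcome $a$ has probability $\tr(R_a(X\otimes Y))$ for some $R_a\succeq0$ \cite{GW}, and we take $\Pi=\sum g_aR_a$ and $R=\sum R_a$. Diagonal matrices describe classical referees. Neither $\Pi$ nor $R$ is given to the method. The next two facts are standard, and we prove them in the Appendix.

\begin{lemma}\label{lem:dual}
(a) For every Hermitian $S\in\cM_m$ there are a Hermitian $W$ and a co-strategy $Z_{m-1}\otimes I$ such that $\pm W\preceq Z_{m-1}\otimes I$ and $\tr(SW)=\|S\|$.

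(b) Every $k$-round game satisfies $|f(X,Y)|\leqslant\|X\|\|Y\|$ for all Hermitian $X,Y$.
\end{lemma}

For lower bounds we use one-round games with $d$ questions and answers $\pm1$, so that $N=2d$. Let $x,y\in[-1,1]^d$ be the expected answers. The diagonal strategies are in affine bijection with these vectors. Every function
\begin{equation}\label{box}
f=x^\top Ay+c^\top y,\qquad \textstyle\sum_{i,j}|A_{ij}|+\sum_j|c_j|=1,
\end{equation}
is a one-round game. The referee draws a term with probability equal to the modulus of its coefficient, asks the corresponding questions, and pays the signed product of the relevant answers. For a linear term, the first player is asked a fixed question. The value of $F$ is determined by $Ay$, $A^\top x$ and $c$.

\subsection{Assumptions}
The framework needs only a mild condition.

\begin{assumption}\label{as:lip}
The operator $F$ belongs to a known class $\cF$ whose members have a common Lipschitz constant on $\cU$.
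\end{assumption}

Explicit rates are obtained for the following class, which satisfies Assumption \ref{as:lip} with constant $s^2L$. For $s=1$ it consists of the affine operators whose linear part has norm at most $L$.

\begin{assumption}\label{as:poly}
The class $\cF\ni F$ consists of the operators $G$ of the form
\[
\langle G(u),v\rangle=\sum_{i=0}^sB_i(u,\dots,u,v),
\]
where $B_i$ is an $(i+1)$-linear form and $\|B_i\|\leqslant L$ for $1\leqslant i\leqslant s$.
\end{assumption}

For comparison we recall the assumption of \cite{CST,ZD}. Let $\omega$ be convex and subdifferentiable on $\cU$, and let $D_\omega^{u^*}(v,u)=\omega(v)-\omega(u)-\langle u^*,v-u\rangle$ for $u^*\in\partial\omega(u)$. An operator $G$ is $\lambda$-relatively Lipschitz if
\begin{equation}\label{rel}
\langle G(v)-G(u),v-z\rangle\leqslant\lambda\big(D^{u^*}_\omega(v,u)+D_\omega^{v^*}(z,v)\big)
\end{equation}
for all $u,v,z\in\cU$ and all choices of subgradients. We do not assume \eqref{rel}.

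\section{Algorithmic framework}

\subsection{Two ingredients}
The first ingredient measures how much of the left-hand side of \eqref{rel} a single operator can collect along a martingale. A \emph{tree} of depth $n$ is a complete ternary tree labelled by points of $\cU$, in which each internal label is the mean of its three children. For a leaf $w\in\{1,2,3\}^n$, let $u_j^1,u_j^2,u_j^3$ be the children of the node $w_1\cdots w_{j-1}$. Put
\begin{equation}\label{cost}
J(G,w):=\sum_{j:\,w_j=3}\langle G(u_j^2)-G(u_j^1),\,u_j^2-u_j^3\rangle.
\end{equation}
For a nonempty $\cG\subset\cF$ and a uniformly random leaf $w$, define
\[
V_n(u;\cG):=\max_{\text{trees with root }u}\ \EE_w\sup_{G\in\cG}J(G,w),\qquad
\Gamma_n(\cF):=\max_{u\in\cU}V_n(u;\cF).
\]
Thus $V_0=0$. By Assumption \ref{as:lip}, the expectation is a continuous function of the leaf labels, which range over a compact set. So the maxima exist and $V_n(\cdot;\cG)$ is upper semicontinuous. Note that $G$ may depend on the leaf, but it is the same in all terms of \eqref{cost}.

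The second ingredient is to discard the operators that disagree with the observed values. This gives our substitute for \eqref{rel}.

\begin{lemma}\label{lem:three}
Let $u,v,z\in\cU$ and $F\in\cG$. Let $\cG'$ consist of the $G\in\cG$ that agree with $F$ at $u$ and $v$. Then
\[
\langle F(v)-F(u),v-z\rangle\leqslant3V_{n+1}\big(\tfrac{u+v+z}3;\cG\big)-V_n(u;\cG)-V_n(v;\cG)-V_n(z;\cG').
\]
\end{lemma}
\begin{proof}
Attach trees attaining $V_n(u;\cG)$, $V_n(v;\cG)$ and $V_n(z;\cG')$, in this order, to a common root. On leaves with $w_1=3$, restrict the supremum to $\cG'$. The first term of \eqref{cost} then equals $\langle F(v)-F(u),v-z\rangle$. Averaging over $w_1$ proves the claim.
\end{proof}

\subsection{The proposed method}
Fix $T\geqslant1$, and set $u_0^*=0$ and $\cF_0=\cF$. For $t=0,\dots,T-1$, the \emph{adaptive mirror EG method} takes $\omega_t:=-V_{T-t-1}(\cdot;\cF_t)$ and computes
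\begin{subequations}\label{alg}
\begin{align}
u_t&\in\argmin_{u\in\cU}\{\omega_t(u)-\langle u_t^*,u\rangle\},\label{alga}\\
\bar u_t&\in\argmin_{u\in\cU}\{\omega_t(u)-\langle u_t^*-F(u_t),u\rangle\},\label{algb}\\
u_{t+1}^*&=u_t^*-\tfrac13F(\bar u_t),\label{algc}\\
\cF_{t+1}&=\{G\in\cF_t:\ G(u_t)=F(u_t),\ G(\bar u_t)=F(\bar u_t)\}.
\end{align}
\end{subequations}
Ties are broken by a fixed rule, and the output is $\tilde u_T=\frac1T\sum_{t<T}\bar u_t$. The method is deterministic and evaluates $F$ at $2T$ points. Steps \eqref{alga}--\eqref{algc} have the form of the mirror EG method of \cite{ZD} with $\alpha_t=\beta=\frac13$ and accumulated subgradients. The function $\omega_t$ now changes with the data, and we do not need it to be convex.

\subsection{Relation to fixed mirror functions}
We will see that the error of \eqref{alg} is at most $3\Gamma_T(\cF)/T$. The guarantee of \cite{CST,ZD} is $\lambda\Omega/T$, where $\Omega=\sup_\cU\omega-\inf_\cU\omega$. The following comparison is proved in the Appendix.

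\begin{proposition}\label{prop:fixed}
Suppose that all members of $\cF$ satisfy \eqref{rel} with the same $\omega$ and $\lambda$.

(a) If they are affine, then $\Gamma_T(\cF)\leqslant64\lambda\Omega$ for every $T$.

(b) If $\cF$ contains the operators of all the games \eqref{box}, then $\lambda\Omega\geqslant d/4$.
\end{proposition}

Thus, on affine classes, the adaptive guarantee is within a constant factor of the best fixed one. On one-round games, Section \ref{sec:games} will show that it is exponentially smaller in its dependence on the dimension.

\section{Convergence analysis}

\subsection{Convergence analysis for the adaptive mirror EG method}

\begin{theorem}\label{th:general}
Under Assumption \ref{as:lip}, the iterates of \eqref{alg} satisfy
\[
\mathcal R_T:=\max_{u\in\cU}\sum_{t=0}^{T-1}\langle F(\bar u_t),\bar u_t-u\rangle\leqslant3\Gamma_T(\cF).
\]
If $F$ is monotone, then $\gap(\tilde u_T)\leqslant\mathcal R_T/T$.
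\end{theorem}
\begin{proof}
Define $p_t:=\min_{u\in\cU}\{-V_{T-t}(u;\cF_t)-\langle u_t^*,u\rangle\}$. Fix $t<T$ and $z\in\cU$, and write
\[
\Phi(u)=\omega_t(u)-\langle u_t^*,u\rangle,\qquad \Phi'(u)=-V_{T-t-1}(u;\cF_{t+1})-\langle u_t^*,u\rangle.
\]
We have $\Phi\leqslant\Phi'$ because $\cF_{t+1}\subset\cF_t$. Test the minimum defining $p_t$ at $(u_t+\bar u_t+z)/3$ and apply Lemma \ref{lem:three}:
\[
3p_t\leqslant\Phi(u_t)+\Phi(\bar u_t)+\Phi'(z)-\langle F(\bar u_t)-F(u_t),\bar u_t-z\rangle.
\]
By \eqref{alga} and \eqref{algb},
\[
\Phi(u_t)\leqslant\Phi'(z),\qquad\Phi(\bar u_t)\leqslant\Phi'(z)-\langle F(u_t),\bar u_t-z\rangle.
\]
Hence $3p_t\leqslant3\Phi'(z)-\langle F(\bar u_t),\bar u_t-z\rangle$. Minimizing over $z$ and using \eqref{algc}, we get
\[
p_{t+1}\geqslant p_t+\tfrac13\langle F(\bar u_t),\bar u_t\rangle.
\]
Since $p_0=-\Gamma_T(\cF)$ and $p_T=\frac13\min_u\sum_t\langle F(\bar u_t),u\rangle$, summation gives the first claim. The second follows from $\langle F(u),\bar u_t-u\rangle\leqslant\langle F(\bar u_t),\bar u_t-u\rangle$.
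\end{proof}

We now estimate $\Gamma_T$ for polynomial operators. Since one operator acts in all terms of \eqref{cost}, we can use random signs instead of bounding each term separately.

\begin{theorem}\label{th:poly}
Under Assumption \ref{as:poly}, with $\sigma=\sigma_{2T,s+1}(\cU)$,
\[
\mathcal R_T\leqslant24s^2L\,\sigma^{s+1}(6+\log_2T)^{s-1}.
\]
In particular, if $s=1$ and $F$ is monotone, then $\gap(\tilde u_T)\leqslant24L\sigma^2/T$.
\end{theorem}
\begin{proof}
Fix a tree of depth $T$. The labels $x_0,\dots,x_T$ along the path to a random leaf $w$ form a martingale. Put $q=s+1$, and write $\|\cdot\|_q$ for the $L_q$ norm with respect to $w$. Define
\[
a_j=\mathbf 1_{\{w_j=3\}}(u_j^1-u_j^3),\qquad b_j=\mathbf 1_{\{w_j=3\}}(u_j^2-u_j^3).
\]
Split step $j$ in two, first revealing whether $w_j=2$ and then revealing $w_j$. This gives a martingale in $\cU$ of length $2T$. When $w_j=3$, the second of the two increments is $-a_j/2$. By Jensen's inequality, the family $\delta$ of increments of any martingale in $\cU$ of length at most $2T$ satisfies $\|[\delta]\|_q\leqslant\sigma$. Therefore $\|[a]\|_q\leqslant2\sigma$. In the same way, $\|[b]\|_q\leqslant2\sigma$.

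Let $y_j(\tau)=x_j+(1-\tau)a_j+\tau b_j$. When $w_j=3$, this point runs from $u_j^1$ to $u_j^2$. Thus, with $G'$ denoting the derivative of $G$,
\begin{equation}\label{integral}
J(G,w)=\int_0^1\sum_{j=1}^T\big\langle G'(y_j(\tau))(b_j-a_j),\,b_j\big\rangle\,d\tau.
\end{equation}
We use the dyadic decomposition of Rademacher and Menshov. With $j_e=2^e\lfloor j/2^e\rfloor$,
\[
x_j=x_0+\sum_{e=0}^{\lfloor\log_2T\rfloor}(x_{j_e}-x_{j_{e+1}}).
\]
The $e$th term is either zero or a member of the family $v^e$ of increments of the martingale $x_0,x_{2^e},x_{2\cdot2^e},\dots$. Consequently $y_j(\tau)$ is a sum of one member from each of the families $(x_0)$, $(1-\tau)a+\tau b$, and $v^e$ with zero adjoined. The brackets of these families add up to at most
\[
\rho:=1+[a]+[b]+\sum_e[v^e],\qquad\text{and}\qquad\|\rho\|_q\leqslant(6+\log_2T)\sigma.
\]
For each $j$, the form $B_i$ contributes $i$ terms to \eqref{integral}, each with $i-1$ arguments equal to $y_j(\tau)$. Expand these arguments and apply Lemma \ref{lem:signs}. For every leaf and every $G\in\cF$ we obtain
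\[
J(G,w)\leqslant L\sum_{i=1}^si\rho^{i-1}[b-a][b]\leqslant s^2L\rho^{s-1}([a]+[b])[b].
\]
H\"older's inequality with $s+1$ factors gives $\Gamma_T(\cF)\leqslant8s^2L\sigma^{s+1}(6+\log_2T)^{s-1}$. Theorem \ref{th:general} completes the proof.
\end{proof}

Combining this with Lemma \ref{lem:known} gives the rates for the classical norms.

\begin{corollary}\label{cor}
Let $\cE$ and $\kappa$ be as in Lemma \ref{lem:known}, or let $\cE$ be a product of two such spaces and $\kappa$ the larger of their constants. If Assumption \ref{as:poly} holds and $F$ is monotone, then
\[
\gap(\tilde u_T)\leqslant C_sL\kappa^{s+1}(\ln 2T)^{s-1}/T,
\]
where $C_s$ depends only on $s$.
\end{corollary}

\begin{remark}
Consider $\min_{\|x\|\leqslant1}\|Ax-b\|$, where each norm is the $\ell_\infty$ norm or the spectral norm, in size at most $d$, and $A$ is a linear map with $\|A\|\leqslant1$. By Corollary \ref{cor}, $O(\ln^2(3d)/\varepsilon)$ applications of $A$ and its adjoint give additive error $\varepsilon\leqslant1$. In the $\ell_\infty$ case this is Sherman's rate up to a logarithm, with no access to the absolute values of the entries.
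\end{remark}

\subsection{A martingale inequality for the strategy norm}
To apply Theorem \ref{th:poly} to games, we must bound $\sigma_{n,q}$ for the strategy norm. By duality, this amounts to bounding signed sums of the expected increments of $\tr(XW)$ along a martingale. Such sums are easy to bound for a convex function. We will exhibit $\tr(XW)$ as a Taylor coefficient of a family of differences of bounded convex functions. The family comes from the resolvent of a block tridiagonal matrix, which resembles the clock construction in \cite{KSV}.

\begin{definition}\label{def:chain}
A chain of length $\ell$ and size $\Lambda$ on a convex set $\cD$ consists of Hilbert spaces $\cH_0,\dots,\cH_\ell$, positive definite weights $Q_i(z)$ on $\cH_i$, and links $A_i(z):\cH_{i-1}\to\cH_i$, for $z\in\cD$, such that:
\begin{enumerate}
\item the weights are affine in $z$, $\cH_0=\cH_\ell=\CC$, and $Q_0(z)=Q_\ell(z)=:\nu(z)$;
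\item each $A_i(z)$ is the lower left block of a Hermitian operator $C_i(z)$ on $\cH_{i-1}\oplus\cH_i$ whose quadratic form is concave in $z$ and which satisfies $\pm C_i\preceq\Lambda(Q_{i-1}\oplus Q_i)$.
\end{enumerate}
The value of the chain is $v(z):=\re\, A_\ell Q_{\ell-1}^{-1}A_{\ell-1}\cdots Q_1^{-1}A_1$.
\end{definition}

\begin{lemma}\label{lem:chain}
Let $z_0,\dots,z_n$ be a martingale in $\cD$, let $r_j=\pm1$, and write
\[
\Delta(g):=\sum_{j=1}^nr_j\,\EE\,[g(z_j)-g(z_{j-1})].
\]
Then the value of a chain satisfies, for every integer $M\geqslant\max\{\ell,\log_2n\}$,
\[
|\Delta(v)|\leqslant\frac{4(8\Lambda M^2)^\ell}{\ell!}\,\EE\,\nu(z_n).
\]
\end{lemma}
\begin{proof}
Since $\nu$ is affine, $\bar\nu:=\EE\,\nu(z_j)$ does not depend on $j$. On $\bigoplus_i\cH_i$ put $Q=\bigoplus_iQ_i$ and $C=\sum_iC_i$, each $C_i$ being extended by zero. Then $\pm C\preceq2\Lambda Q$, so
\[
\Theta:=\frac1{4\Lambda}Q^{-1/2}CQ^{-1/2}
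\]
has operator norm at most $\frac12$. Let $e_0,e_\ell$ be the vectors $1$ in $\cH_0,\cH_\ell$, and let $e^\pm=e_0\pm e_\ell$. For $t\in[0,1]$ define
\[
g_t^\pm:=\nu\,\langle e^\pm,(I+t\Theta)^{-1}e^\pm\rangle
=\max_\xi\Big\{2\nu\re\langle e^\pm,\xi\rangle-\Big\langle\xi,\Big(Q+\frac t{4\Lambda}C\Big)\xi\Big\rangle\Big\}.
\]
The first expression shows that $0\leqslant g_t^\pm\leqslant4\nu$. The second shows that $g_t^\pm$ is convex in $z$. Its expected increments are therefore nonnegative and add up to at most $4\bar\nu$. Hence $|\Delta(g_t^\pm)|\leqslant4\bar\nu$.

Next, expand
\[
\tfrac14(g_t^+-g_t^-)=\sum_{i\geqslant0}(-t)^ih_i,\qquad h_i:=\nu\re\langle e_\ell,\Theta^ie_0\rangle.
\]
We have $|h_i|\leqslant2^{-i}\nu$, so $|\Delta(h_i)|\leqslant2n2^{-i}\bar\nu$. It follows that
\[
\Big|\sum_{i=0}^M(-t)^i\Delta(h_i)\Big|\leqslant2\bar\nu+2n2^{-M}\bar\nu\leqslant4\bar\nu,\qquad0\leqslant t\leqslant1.
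\]
Lemma \ref{lem:markov} gives $|\Delta(h_\ell)|\leqslant4\bar\nu(2M^2)^\ell/\ell!$. Finally, $\Theta$ is block tridiagonal, so $\langle e_\ell,\Theta^\ell e_0\rangle$ is the product of its subdiagonal blocks $Q_i^{-1/2}A_iQ_{i-1}^{-1/2}/(4\Lambda)$. Thus $h_\ell=(4\Lambda)^{-\ell}v$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:build}
Let $\Lambda\geqslant2$. Let $\cD$ be the convex set of tuples $z=(X,W,Z_{-1},\dots,Z_m)$ of Hermitian matrices that satisfy \eqref{comb} and
\[
Z_0=1,\qquad\pm X\preceq Z_m,\qquad\pm W\preceq Z_{m-1}\otimes I,\qquad e^{-\Lambda}I\preceq Z_j\preceq e^\Lambda I\ \text{ for all }j.
\]
There is a chain on $\cD$ of length $8k+4$ and size $\Lambda$, with $\nu=Z_{-1}$ and value $\tr(XW)$.
\end{lemma}
\begin{proof}
Let $\bZ(z)$ be an affine positive definite operator with spectrum in $[e^{-\Lambda},e^\Lambda]$. Two kinds of link satisfy the second condition of Definition \ref{def:chain}.

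(i) For a fixed injective linear map $\iota$, take the link $\bZ^{1/2}\iota$ from weight $\iota^*\bZ\iota$ to weight $I$. Use the quadratic form $\phi(\bZ;\xi,\iota\eta)$, which is concave in $z$ by Lemma \ref{lem:concave}. Its modulus is at most
\[
(1+\Lambda/\pi)\big(\|\xi\|^2+\|\bZ^{1/2}\iota\eta\|^2\big),
\]
and $1+\Lambda/\pi\leqslant\Lambda$. The same form serves for the adjoint link in the opposite direction.

(ii) For an affine Hermitian $\bB(z)$ with $\pm\bB\preceq\bZ$, take the link $\bB$ between two weights $\bZ$. Use the form $2\re\langle\xi,\bB\eta\rangle$. It is affine in $z$, and its modulus is at most $\langle\xi,\bZ\xi\rangle+\langle\eta,\bZ\eta\rangle$.

We assemble the chain in three parts. Let $\bZ_j$ be multiplication by $Z_j$ on $\cM_j$, from the left for odd $j$ and from the right for even $j$. Let $\iota_j:\cM_{j-1}\to\cM_j$ be the map $\eta\mapsto\eta\otimes I$, whose adjoint is $\tr_{H_j}$. By \eqref{comb}, $\bZ_j':=\iota_j^*\bZ_j\iota_j$ is multiplication by $Z_{j-2}\otimes I$ on $\cM_{j-1}$, from the same side. In particular, $\bZ'_1=\nu$. Writing each space with its weight, the first part is
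\[
(\cM_0,\bZ_1')\xrightarrow{\bZ_1^{1/2}\iota_1}(\cM_1,I)\xrightarrow{(\bZ_2')^{1/2}}(\cM_1,\bZ_2')\xrightarrow{\bZ_2^{1/2}\iota_2}(\cM_2,I)\longrightarrow\cdots\longrightarrow(\cM_m,I).
\]
It has $2m-1$ links of kind (i). The product of links and inverse weights up to $(\cM_j,I)$ is a vector $\psi_j\in\cM_j$, where $\psi_1=Z_1^{1/2}$ and $\psi_j=\bZ_j^{1/2}\iota_j(\bZ_j')^{-1/2}\psi_{j-1}$. By induction,
\[
\psi_j=Z_j^{1/2}(Z_{j-1}^{1/2}\otimes I)\ \text{ for odd }j,\qquad\psi_j=(Z_{j-1}^{1/2}\otimes I)Z_j^{1/2}\ \text{ for even }j.
\]
Thus $\psi_m=S_1S_2$, where $S_1=Z_{m-1}^{1/2}\otimes I$ and $S_2=Z_m^{1/2}$.

The second part consists of two copies of
\[
(\cM_m,I)\xrightarrow{\bZ^{1/2}}(\cM_m,\bZ)\xrightarrow{\ \bB\ }(\cM_m,\bZ)\xrightarrow{\bZ^{1/2}}(\cM_m,I),
\]
each of which contributes the factor $\bZ^{-1/2}\bB\bZ^{-1/2}$. In the first copy, $\bZ$ and $\bB$ are left multiplication by $S_1^2$ and $W$. In the second, they are right multiplication by $S_2^2$ and $X$. Together they send $\psi_m$ to $S_1^{-1}WXS_2^{-1}$.

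The third part is the first part reversed, with adjoint links. It takes the inner product with $\psi_m$. The value is therefore
\[
\tr\big(S_2S_1\cdot S_1^{-1}WXS_2^{-1}\big)=\tr(XW),
\]
and the length is $2(2m-1)+6=8k+4$.
\end{proof}

\begin{theorem}\label{th:umd}
Let $\cU$ be the unit ball of the $k$-round strategy norm with total message dimension at most $N$. For $n\geqslant1$, $q\geqslant2$ and $M=\max\{8k+4,\lceil\log_2n\rceil\}$,
\[
\sigma_{n,q}(\cU)\leqslant\big(8qM^2\ln(3nN)\big)^{8k+4}.
\]
\end{theorem}
\begin{proof}
Let $X_0,\dots,X_n$ be a martingale in $\cU$, and put $S=\sum_jr_j(X_j-X_{j-1})$. Then $\|S\|\leqslant2n$. As a function of $X_n$, choose a strategy $Z'_m$ with $\pm X_n\preceq Z_m'$. As a function of $S$, choose $W'$ and a co-strategy $Z'_{m-1}\otimes I$ as in Lemma \ref{lem:dual}(a). Let $Z_j'$ be the associated solutions of \eqref{comb}, and put $c=\|S\|^{q-1}$. Define a random tuple $z$ by
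\[
X=\tfrac12X_n,\qquad W=cW',\qquad
Z_j=\begin{cases}\frac12(Z_j'+Z_j^\circ),&j\text{ even},\\ cZ_j'+Z_j^\circ,&j\text{ odd}.\end{cases}
\]
We have $Z_j\succeq I/(2N)$. By \eqref{comb}, also $\tr Z_j\leqslant N(1+c)\leqslant N(3n)^{q-1}$. Hence $z$ lies in the set $\cD$ of Lemma \ref{lem:build} with $\Lambda=q\ln(3nN)$, and $\nu(z)=1+c$.

Let $z_j$ be the conditional expectation of $z$ at time $j$. This is a martingale in $\cD$ whose first component is $X_j/2$. Since martingale increments are orthogonal, the value $v=\tr(XW)$ satisfies
\[
\Delta(v)=\tfrac12\sum_jr_j\,\EE\tr\big((X_j-X_{j-1})\,cW'\big)=\tfrac12\EE\|S\|^q.
\]
Write $\ell=8k+4$, $K=(8\Lambda M^2)^\ell$ and $\sigma=(\EE\|S\|^q)^{1/q}$. Lemmas \ref{lem:chain} and \ref{lem:build} give
\[
\sigma^q\leqslant\frac{8K}{\ell!}\big(1+\EE\|S\|^{q-1}\big)\leqslant\frac{8K}{\ell!}(1+\sigma^{q-1}).
\]
Therefore $\sigma\leqslant\max\{1,16K/\ell!\}\leqslant K$.
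\end{proof}

\subsection{Query complexity of quantum games}\label{sec:games}

\begin{theorem}\label{th:game}
There is an absolute constant $C$ with the following property. Let each player have total message dimension at most $N$, and let $0<\varepsilon\leqslant1$. A deterministic method that knows only the message spaces finds, in every $k$-round game, a pair of strategies with duality gap at most $\varepsilon$ after at most
\[
\big(C(k+\ln N)\big)^{48k+24}\big/\varepsilon
\]
evaluations of $F=(\nabla_Xf,-\nabla_Yf)$ at pairs of strategies.
\end{theorem}
\begin{proof}
Let $\cU$ be the product of the two strategy sets. We have
\[
\langle F(X,Y),(X',Y')\rangle=f(X',Y)-f(X,Y').
\]
By Lemma \ref{lem:dual}(b), Assumption \ref{as:poly} holds with $s=1$ and $L=2$. Let $K$ be the bound of Theorem \ref{th:umd} for $n=4N^2$ and $q=2$, so that $K\leqslant(C'(k+\ln N))^{24k+12}$ with an absolute constant $C'$. Put $T=\lceil192K^2/\varepsilon\rceil$.

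If $T\leqslant2N^2$, then $\sigma_{2T,2}(\cU)\leqslant2K$, and Theorem \ref{th:poly} gives $\gap(\tilde u_T)\leqslant192K^2/T\leqslant\varepsilon$. Otherwise $T\geqslant\dim\cU+1$. In that case the values of $F$ at $\dim\cU+1$ affinely independent points determine $F$ on $\cU$, and we output an exact solution. Either way, at most $2T$ evaluations are used.
\end{proof}

Finally, we show that the order $1/\varepsilon$ cannot be improved in Theorem \ref{th:game}, nor for affine operators on $\ell_p$ balls with $p\geqslant2$. The proof adapts the usual chain argument for bilinear problems \cite{OX}.

\begin{proposition}\label{prop:lower}
Let $2\leqslant p\leqslant\infty$ and $d=(T+1)(T+2)$. For every deterministic method with $T$ evaluations, there is a payoff $x^\top Ay+c^\top y$ on two unit balls of $\ell_p^d$, with bilinear part of norm at most one, for which the output has gap at least $1/(2T+2)$. The same bound holds for one-round games with $N=2d$.
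\end{proposition}
\begin{proof}
Put $n=T+1$ and regard the output as query number $n$. Split the coordinates into $n$ blocks of size $n+1$. On receiving query $t$, choose functionals $a_t,b_t$ of dual norm one, supported on block $t$, that vanish on the $x$-parts and $y$-parts, respectively, of the first $t$ queries. Define
\[
f(x,y)=\frac{n^{2/p}}{2n}\sum_{i=1}^n\eta_i(\xi_{i-1}-\xi_i),\qquad\xi_0=n^{-1/p},\quad\xi_i=\langle a_i,x\rangle,\quad\eta_i=\langle b_i,y\rangle.
\]
The vectors $(\xi_i)_{i\geqslant1}$ and $(\eta_i)$ range over the unit ball of $\ell_p^n$. By H\"older's inequality, the bilinear part has norm at most one. At query $t$ we have $\xi_i=\eta_i=0$ for all $i\geqslant t$. The gradient there involves only $a_i,b_i$ with $i\leqslant t$, so the answers are consistent with $f$.

At the output $(\tilde x,\tilde y)$ we have $\xi_n=0$. Choosing all $\eta_i=n^{-1/p}$ gives $\max_yf(\tilde x,y)\geqslant1/(2n)$. Choosing all $\xi_i=n^{-1/p}$ gives $\min_xf(x,\tilde y)\leqslant0$. For $p=\infty$, the payoff has the form \eqref{box}, and $c$ is fixed at the first query. This proves the last assertion.
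\end{proof}

\section{Conclusion}
We have shown that the mirror function in the mirror EG framework can be constructed from the answers of the oracle. For monotone polynomial operators of fixed degree, a martingale transform inequality then replaces strong convexity as the geometric hypothesis behind the $1/T$ rate, up to logarithms when the degree exceeds one. We proved such an inequality for quantum strategies. For each fixed number of rounds, this determines the deterministic gradient complexity of zero-sum quantum games in high dimension up to factors polylogarithmic in the dimension.

The main question left open is computational. One would like a substitute for $V_n$ that satisfies Lemma \ref{lem:three} and can be optimized in polynomial time. The exponent $48k+24$ has not been optimized. It would also be interesting to find larger classes of nonlinear operators for which $\Gamma_T$ grows slowly, and to allow noisy evaluations.

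\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{lem:dual}.}
(a) The number $\|S\|$ is the minimum of $Z_0$ over Hermitian $Z_0,Z_2,\dots,Z_m$ that satisfy $\pm S\preceq Z_m$ and the equations in \eqref{comb} for even $j$. A large multiple of $Z^\circ$ is strictly feasible. So the dual semidefinite program attains the same value. With multipliers $P_\pm\succeq0$ and $Z_1,Z_3,\dots,Z_{m-1}$, the Lagrangian is
\[
Z_0+\sum_{j\text{ even}}\langle Z_{j-1},\tr_{H_j}Z_j-Z_{j-2}\otimes I\rangle-\langle P_+,Z_m-S\rangle-\langle P_-,Z_m+S\rangle.
\]
It is bounded below exactly when $P_++P_-=Z_{m-1}\otimes I$ and the equations in \eqref{comb} hold for odd $j$ with $Z_{-1}=1$. Its value is then $\tr(S(P_+-P_-))$. Positivity of the odd $Z_j$ follows by taking partial traces. Take $W=P_+-P_-$.

(b) By scaling, assume $\pm X\preceq X'$ and $\pm Y\preceq Y'$ for strategies $X',Y'$. Put $P=X\otimes Y$ and $P'=X'\otimes Y'$. Then
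\[
2(P'\pm P)=(X'+X)\otimes(Y'\pm Y)+(X'-X)\otimes(Y'\mp Y)\succeq0.
\]
Hence $2\pm2f(X,Y)=\langle R+\Pi,P'\pm P\rangle+\langle R-\Pi,P'\mp P\rangle\geqslant0$. \qed

\bigskip
\noindent{\bf Proof of Proposition \ref{prop:fixed}.}
If $u$, $v$ and $2u-v$ lie in $\cU$, the subgradient inequality gives
\begin{equation}\label{reflect}
D_\omega^{u^*}(v,u)\leqslant\omega(v)-2\omega(u)+\omega(2u-v).
\end{equation}
The right-hand side does not change when an affine function is subtracted from $\omega$.

(a) Let $u^1,u^2,u^3$ have mean $u$, and put $\gamma=\sum_i\omega(u^i)-3\omega(u)$. After subtracting a supporting affine function at $u$, we have $0\leqslant\omega\leqslant\gamma$ on the triangle with these vertices. Let $v^i=(3u+u^i)/4$. All points $2v^i-v^j$ lie in the triangle. By \eqref{reflect}, every Bregman distance between two of the $v^i$ is at most $2\gamma$. For affine $G$, \eqref{rel} now gives
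\[
\langle G(u^2)-G(u^1),u^2-u^3\rangle=16\langle G(v^2)-G(v^1),v^2-v^3\rangle\leqslant64\lambda\gamma.
\]
At a node of a tree this term is counted with probability $\frac13$, and $\gamma/3$ is the expected increment of $\omega$. Summing over the levels yields $\Gamma_T(\cF)\leqslant64\lambda\Omega$.

(b) Restrict $\omega$ to the diagonal strategies, that is, to $[-1,1]^{2d}$. Let $e,e'$ be the coordinate vectors of $x_i,y_i$, and let $v$ be a point with $x_i=y_i=0$. For $r=\pm1$, take $u=v+re/2$ and $z=v+re'$. For one of the games $\pm x_iy_i$, the left-hand side of \eqref{rel} equals $\frac12$. By \eqref{reflect}, $D_\omega^{u^*}(v,u)\leqslant D_\omega^{v^*}(v+re,v)$. Adding the inequalities for the two values of $r$, we obtain
\[
\omega(v+e)+\omega(v-e)+\omega(v+e')+\omega(v-e')-4\omega(v)\geqslant1/\lambda.
\]
So moving to one of these four points increases $\omega$ by at least $1/(4\lambda)$. Starting from the origin and making such a move for $i=1,\dots,d$ gives $\Omega\geqslant d/(4\lambda)$. \qed

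\small
\begin{thebibliography}{99}
\bibitem{BE} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{Bur} D.~L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. \emph{Ann. Probab.}, 12, 1984.
\bibitem{CDP} G.~Chiribella, G.~M. D'Ariano, and P.~Perinotti. Theoretical framework for quantum networks. \emph{Phys. Rev. A}, 80, 2009.
\bibitem{CST} M.~B. Cohen, A.~Sidford, and K.~Tian. Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. arXiv:2011.06572, 2020.
\bibitem{DLMV} F.~Di Plinio, K.~Li, H.~Martikainen, and E.~Vuorinen. Multilinear singular integrals on non-commutative $L^p$ spaces. \emph{Math. Ann.}, 378, 2020.
\bibitem{EN} A.~Ene and H.~L. Nguyen. Adaptive and universal algorithms for variational inequalities with optimal convergence. In \emph{AAAI}, 2022.
\bibitem{FKF} Z.~Fan, C.~Kroer, and G.~Farina. On the optimality of dilated entropy and lower bounds for online learning in extensive-form games. arXiv:2410.23398, 2024.
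\bibitem{FRS} D.~J. Foster, A.~Rakhlin, and K.~Sridharan. ZigZag: a new approach to adaptive online learning. In \emph{COLT}, 2017.
\bibitem{Gut} G.~Gutoski. On a measure of distance for quantum strategies. \emph{J. Math. Phys.}, 53, 2012.
\bibitem{GW} G.~Gutoski and J.~Watrous. Toward a general theory of quantum games. In \emph{STOC}, 2007.
\bibitem{GWu} G.~Gutoski and X.~Wu. Parallel approximation of min-max problems. arXiv:1011.2787, 2012.
\bibitem{HNVW} T.~Hyt\"onen, J.~van Neerven, M.~Veraar, and L.~Weis. \emph{Analysis in Banach Spaces, Volume I}. Springer, 2016.
\bibitem{JT} A.~Jambulapati and K.~Tian. Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627, 2023.
\bibitem{KOS} I.~Karmarkar, L.~O'Carroll, and A.~Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
\bibitem{KSV} A.~Kitaev, A.~Shen, and M.~Vyalyi. \emph{Classical and Quantum Computation}. AMS, 2002.
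\bibitem{Kor} G.~M. Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonomika i Matematicheskie Metody}, 12, 1976.
\bibitem{Mus} M.~Musat. On the operator space UMD property for noncommutative $L_p$-spaces. \emph{Indiana Univ. Math. J.}, 55, 2006.
\bibitem{Nem} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.}, 15, 2004.
\bibitem{Nes} Y.~Nesterov. Dual extrapolation and its applications to solving variational inequalities and related problems. \emph{Math. Program.}, 109, 2007.
\bibitem{OX} Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.}, 185, 2021.
\bibitem{RSS} A.~Rakhlin, O.~Shamir, and K.~Sridharan. Relax and randomize: from value to algorithms. In \emph{NIPS}, 2012.
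\bibitem{Ran} N.~Randrianantoanina. Non-commutative martingale transforms. \emph{J. Funct. Anal.}, 194, 2002.
\bibitem{She} J.~Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In \emph{STOC}, 2017.
\bibitem{SST} N.~Srebro, K.~Sridharan, and A.~Tewari. On the universality of online mirror descent. In \emph{NIPS}, 2011.
\bibitem{VVMPJ} F.~Vasconcelos, E.-V. Vlatakis-Gkaragkounis, P.~Mertikopoulos, G.~Piliouras, and M.~I. Jordan. A quadratic speedup in finding Nash equilibria of quantum zero-sum games. arXiv preprint, 2023.
\bibitem{VB} A.~Vyas and B.~Bullins. Beyond first-order methods for $\ell_p$-structured non-monotone variational inequalities. arXiv:2603.13491, 2026.
\bibitem{ZD} H.~Zhang and Y.-H. Dai. Mirror frameworks for relatively Lipschitz and monotone-like variational inequalities. arXiv preprint, August 2021.
\end{thebibliography}

\end{document}
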